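# Tree-based Subgroup Discovery in Longitudinal Data: A Short Consistency Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Subgroup Discovery for Longitudinal Data (SDLD) algorithm of Yang et al. (2022a) uses a tree and targeted maximum likelihood estimation to find subgroups that respond differently to a sustained treatment. Its main theorem asserts $L_2$ consistency under five assumptions. Here, we give an elementary proof that, under those assumptions, the squared $L_2$ error equals the approximation error of the fitted partition up to a vanishing term. The proof treats one node at a time, using Markov's inequality and a union bound in place of uniform laws over partitions. Consistency follows under the shrinking-cell condition that the original proof uses but does not list. Some such condition is unavoidable: we give an example that satisfies all five assumptions and in which the algorithm is inconsistent. The theorem is therefore false as printed.

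**Key words:** Causal inference; Consistency; Recursive partitioning; Sample compression; Targeted maximum likelihood estimation.

## 1 Introduction

Electronic health records follow enough people for long enough to show who is most affected by a sustained treatment. Yang et al. (2022a) used records from western Kenya to study weight gain on dolutegravir-containing therapies. For that purpose they introduced the SDLD algorithm, which grows an interaction tree (Su et al., 2009; Yang et al., 2022b) with a longitudinal targeted maximum likelihood estimator (TMLE; van der Laan and Gruber, 2012) in each node. Their Theorem 1 states that the resulting estimator of the conditional treatment effect is $L_2$ consistent. Our references to that theorem are to the August 2022 arXiv version.

Consistency of trees is classically proved through uniform laws over families of partitions (Nobel, 1996; Györfi et al., 2002, Chapter 13). The proof in Yang et al. (2022a) takes this route. It draws on Proposition 2, Lemma 3, Theorem 7 and the proof of Theorem 1 in Nobel (1996), and on the proof of Theorem A.6.4 in Yang et al. (2022b). Other work bounds the error in individual nodes (Breiman et al., 1984, Chapter 12; Wager and Walther, 2015). The bound closest to ours is Lemma A.1 of Mazumder and Wang (2023), which assumes a covariate density bounded above and below. These node bounds concern a fixed response, whereas the quantity that a TMLE averages changes from node to node.

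In this paper, we give a short, self-contained proof. A node is determined by a bounded number of observations, however deep the tree is. Once those observations are set aside, both the node and the limiting function averaged in it can be treated as fixed. This is the sample compression argument of Littlestone and Warmuth (1986), and we combine it with the square-root tail bound of Okamoto (1958). No counting of partitions or entropy bound is needed. We do not prove the theorem as printed, because it is false (Section 4). We prove it with the omitted condition restored, and we identify the weakest condition that can take its place.

## 2 Data structure and target parameter

We observe $n$ independent copies of
$$O=(L_0,A_0,C_0,\dots,L_K,A_K,C_K,Y_{K+1}),$$
with law $P$. Here $L_k$, $A_k$ and $C_k$ are the covariates, binary treatment and dropout indicator at time $k$, and $L_0\in\mathbb R^J$. Let $Y^a$ be the final outcome under treatment regime $a$ with dropout prevented. For two regimes $a^1$ and $a^0$ and a subgroup $w\subseteq\mathbb R^J$, define
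$$r(l)=\mathrm E[Y^{a^1}-Y^{a^0}\mid L_0=l],\qquad \delta(w)=\mathrm E[r(L_0)\mid L_0\in w].$$

We write $I_w=I(L_0\in w)$, $P(w)=P(I_w)$ and $P(f\mid w)=P(fI_w)/P(w)$, with $0/0=0$. The same notation is used for the empirical distribution $P_n$. The norm $\|\cdot\|$ is the $L_2$ norm under the law of $L_0$. All quantities are assumed measurable.

## 3 The SDLD algorithm and its consistency

### 3.1 Tree construction

The sample is divided into a tree building set and a validation set. On the first, each node is divided into $w_1$ and $w_2$ by the permissible split $L_0^{(j)}<c$ that maximizes
$$G=\frac{\{\widehat\delta(w_1)-\widehat\delta(w_2)\}^2}{\widehat{\mathrm{Var}}\{\widehat\delta(w_1)-\widehat\delta(w_2)\}},$$
until a stopping rule applies. Pruning gives a nested sequence of subtrees that starts with the full tree. The final tree is the member that maximizes the sum of $G-\lambda$ over its internal nodes, where $\lambda$ is fixed and $G$ is recomputed on the validation set.

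The criterion does not distinguish between cutpoints lying between the same two observed values, and Yang et al. (2022a) leave the choice open. We adopt the usual convention that $c$ is a fixed function of those two values, such as their midpoint.

### 3.2 Subgroup-specific treatment effect estimation

#### 3.2.1 Identifiability

Fix a regime $a$. Let $R_k$ indicate that an individual has followed $a$ without dropout through time $k$, with $R_{-1}=1$. Let $\overline L_k=(L_0,\dots,L_k)$, and define
$$g_k=\Pr(R_k=1\mid \overline L_k,R_{k-1}=1),\qquad H_k=\frac{R_k}{g_0\cdots g_k},\qquad H_{-1}=1,$$
$$Q_{K+2}=Y_{K+1},\qquad Q_{k+1}=\mathrm E[Q_{k+2}\mid \overline L_k,R_k=1].$$
Like Yang et al. (2022a), we assume consistency of potential outcomes, sequential exchangeability and positivity. These give the standard identification formulas (Robins, 1986; Bang and Robins, 2005)
$$\mathrm E[Y^a\mid L_0]=Q_1=\mathrm E[H_KY_{K+1}\mid L_0].\tag{1}$$

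#### 3.2.2 Estimation

In a node $w$, working models for treatment and dropout give estimated weights $\widehat H_k$. Set $\widehat Q^*_{K+2}=Y_{K+1}$. For $k=K,\dots,0$, regress $\widehat Q^*_{k+2}$ on the history through time $k$ and evaluate the fit at $a$. Then add an intercept on the scale of a strictly increasing link, so that the updated fit $\widehat Q^*_{k+1}$ solves
$$P_n\{I_w\widehat H_k(\widehat Q^*_{k+2}-\widehat Q^*_{k+1})\}=0.\tag{2}$$
The TMLE for regime $a$ is $P_n(\widehat Q_1^*\mid w)$.

The working models are continuous in their parameters. Let $\widehat\theta_w$ collect all fitted parameters for both regimes, including the intercepts. The transformed outcome $Y^*_w(O;\widehat\theta_w)$ is the difference between the two regimes' values of $\widehat Q_1^*$. Thus
$$\widehat\delta(w)=P_n\{Y_w^*(\cdot\,;\widehat\theta_w)\mid w\}.$$

### 3.3 Consistency

Let the final tree have $\widehat M_n$ terminal nodes, and let $w_n(l)$ be the one containing $l$. Define
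$$\widehat r_n(l)=\widehat\delta(w_n(l)),\qquad \bar r_n(l)=\delta(w_n(l)).$$
The algorithm is *$L_2$ consistent* if $\|\widehat r_n-r\|=o_P(1)$. Its *cells shrink* if, for all $\gamma>0$ and $\eta\in(0,1)$,
$$\inf_{S:\,P(S)\ge1-\eta}P\big(\{l:\operatorname{diam}(w_n(l)\cap S)>\gamma\}\big)=o_P(1).\tag{3}$$
Shrinking cells are a hypothesis of Theorem 1 in Nobel (1996). The last step of the proof in Yang et al. (2022a) invokes the proof of that theorem without assuming or verifying this hypothesis.

Appendix B lists the five original assumptions, spells out the uniformity with which the original proof uses B.3, and proves the following result.

**Theorem 1.** *Under Assumptions B.1–B.5,*
$$\|\widehat r_n-r\|^2=\|\bar r_n-r\|^2+o_P(1).$$
*Hence the SDLD algorithm is $L_2$ consistent if and only if $\|\bar r_n-r\|=o_P(1)$. In particular, it is $L_2$ consistent when its cells shrink.*

## 4 Effect modifiers that the algorithm does not discover

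Take $K=0$ and no dropout. Let $L_0=(U,V_1,V_2)$, where $U$ is uniform on $[0,1]$ and $V_1,V_2$ are uniform on $\{-1,1\}$. Let $A_0$ be Bernoulli$(1/2)$, with all four variables independent. Set
$$Y^0=0,\qquad Y^1=r(L_0)=U+V_1V_2.$$
We implement the algorithm as follows.

- The treatment probability is known. The outcome model $\beta A_0(U+V_1V_2)$ is fitted by least squares in each node, and targeting uses the identity link. A parameter that the data leave undetermined is set to zero.
- The variance in $G$ is the usual estimator based on the empirical variance of the influence function.
- The tree is built on $\lfloor n/2\rfloor$ observations and validated on the rest, with any fixed $\lambda$.
- A split is permissible if each child has at least $n_{\min}=\lceil n^{3/4}\rceil$ tree building observations. Splitting continues while a permissible split exists.

**Theorem 2.** *In this example Assumptions B.1–B.5 hold, but almost surely $\|\widehat r_n-r\|^2\ge1$ for all large $n$.*

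The proof is in Appendix C. Neither $V_1$ nor $V_2$ modifies the effect on its own, so $U$ wins every split. Ferreira (2019) describes this mechanism for random forests through heuristic arguments and simulations. Biau et al. (2008) give an earlier example of inconsistency under greedy splitting.

## 5 Discussion

Theorem 1 shows that Assumptions B.1–B.5 guarantee accurate estimation of the average effects in the discovered subgroups. Theorem 2 shows that they do not guarantee that these subgroups capture all of the heterogeneity. The example does not affect the sample-splitting analysis of Yang et al. (2022a), whose targets are the subgroup effects $\delta(w)$.

The proof of Theorem 1 does not use the splitting criterion, the pruning rule, a minimum node size or a covariate density. It also does not use $\widehat M_n\to\infty$, so it covers trees of bounded size that recover a piecewise constant effect. As in the original theorem, convergence of the nuisance estimates is an assumption. It would be useful to know for which distributions the criterion $G$ makes the approximation error vanish.

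## Appendix A: Averages in data-dependent nodes

Call a box $\prod_{j=1}^J[c_j,c_j')$ a *candidate* if each endpoint is infinite or is the cutpoint formed from two observed values of that coordinate. Every node that the algorithm considers is a candidate. A candidate is specified by one of at most $(n^2+1)^{2J}\le(n+1)^{4J}$ choices of indices, and each choice involves at most $4J$ observations.

**Lemma 1.** *To each box $w$ attach a nonrandom function $f_w$ of $O$ with $|f_w|\le B$. Let $P_m$ be the empirical distribution of a fixed set of $m$ of the $n$ observations, and let $\varepsilon^2=24J\log(n+1)/m$. With probability at least $1-4(n+1)^{-2}$, every candidate $w$ satisfies*
$$\big|\sqrt{P_m(w)}-\sqrt{P(w)}\big|\le\varepsilon,\qquad \sqrt{P(w)}\,\big|P_m(f_w\mid w)-P(f_w\mid w)\big|\le8B\varepsilon.$$

**Proof:** We first derive Okamoto's bound. Let $\bar Z$ be the average of $m$ independent copies of $Z\in[0,1]$, with mean $p>0$. By convexity, $\mathrm Ee^{sZ}\le\exp\{(e^s-1)p\}$ for every real $s$. Given $q>0$, choose $e^s=\sqrt{q/p}$. Markov's inequality and $s\ge1-e^{-s}$ give
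$$\Pr(s\bar Z\ge sq)\le e^{-m\{sq-(e^s-1)p\}}\le e^{-m(\sqrt q-\sqrt p)^2}.$$
Taking $\sqrt q=\sqrt p\pm t$ for $t>0$ yields
$$\Pr\big(|\sqrt{\bar Z}-\sqrt p|>t\big)\le2e^{-mt^2}.\tag{4}$$
The lower tail is empty when $\sqrt p\le t$, and (4) is trivial when $p=0$.

Put $f=(f_w+B)/(2B)\in[0,1]$, and let $h$ be $I_w$ or $fI_w$. Fix a choice of indices and the candidate $w$ that it specifies. Keeping $w$ unchanged, replace the observations with those indices by independent copies. The new sample is independent of $w$, so (4) applies to its average of $h$, conditionally on $w$, with $t=\varepsilon/2$. The replacement changes $P_mh$ by at most $4J/m\le t^2$, and so changes $\sqrt{P_mh}$ by at most $t$. Therefore
$$\big|\sqrt{P_mh}-\sqrt{Ph}\big|\le\varepsilon\tag{5}$$
except with probability $2(n+1)^{-6J}$. By a union bound, (5) holds for all candidates and both choices of $h$ with the stated probability. The choice $h=I_w$ is the first claim.

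For the second claim, let $x,y\in[0,1]$ satisfy $P_m(fI_w)=xP_m(w)$ and $P(fI_w)=yP(w)$. By (5),
$$\sqrt{P(w)}\,|\sqrt x-\sqrt y|\le\sqrt x\,\big|\sqrt{P(w)}-\sqrt{P_m(w)}\big|+\big|\sqrt{P_m(fI_w)}-\sqrt{P(fI_w)}\big|\le2\varepsilon.$$
Now use $|x-y|\le2|\sqrt x-\sqrt y|$ and multiply by $2B$. ∎

## Appendix B: Consistency of the SDLD algorithm

We keep the numbering of the assumptions in Yang et al. (2022a).

- **B.1** The outcome is bounded. As in the original proof, so are the TMLE predictions; a logistic link, for example, keeps them in the range of the outcome. Let $B$ be a common bound for these quantities, the transformed outcomes and $r$.
- **B.2** $\widehat M_n\to\infty$ and $\widehat M_n\log(n)/n\to0$, in probability.
- **B.3** For each possible node $w$ with $P(w)>0$, $\widehat\theta_w$ has a nonrandom almost sure limit $\theta_w^*$. The convergence holds along the fitted trees: $\widehat\theta_{w_n(L_0)}-\theta^*_{w_n(L_0)}=o_P(1)$ for a new, independent $L_0$. The map $\theta\mapsto Y_w^*(o;\theta)$ is differentiable at $\theta^*_w$ with bounded derivative, uniformly in $w$ and $o$.
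- **B.4** In each node and for each regime, either the outcome regressions or the treatment and dropout models are correctly specified. That is, at $\theta^*_w$ either the initial outcome fits equal the $Q_k$ or the fitted probabilities equal the $g_k$.
- **B.5** The fitted probabilities of following the regime and of remaining in the study are uniformly bounded away from zero.

The original B.3 is stated for the nodes of partitions that vary with $n$. The original proof then discards both the linear term and the remainder of a Taylor expansion, uniformly over those partitions. Our wording makes explicit the part of this uniformity that we use; see also Remark 1.

**Proof of Theorem 1:** Let $f_w=Y_w^*(\cdot\,;\theta_w^*)$, and set $f_w=0$ for boxes not covered by B.3.

*Step 1: $P(f_w\mid w)=\delta(w)$.* This is the usual double robustness for a fixed subgroup (Bang and Robins, 2005; van der Laan and Gruber, 2012). We include the argument for completeness.

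Fix $w$ with $P(w)>0$ and a regime. Let $F_\theta$ be the integrand in (2) at parameter $\theta$. It is continuous in $\theta$, and by B.1 and B.5 it is bounded by a constant $C$ at $\widehat\theta_w$ and $\theta_w^*$. Put
$$\omega_\rho=\min\Big\{2C,\sup_{|\theta-\theta_w^*|\le\rho}|F_\theta-F_{\theta^*_w}|\Big\}.$$
By (2) and B.3, almost surely $|P_nF_{\theta_w^*}|\le P_n\omega_\rho$ for large $n$. Letting $n\to\infty$ and then $\rho\downarrow0$ gives $PF_{\theta_w^*}=0$. Writing $H_k^*$ and $Q_k^*$ for the weights and targeted fits at $\theta_w^*$, we have
$$P(H_k^*Q^*_{k+1}\mid w)=P(H_k^*Q^*_{k+2}\mid w),\qquad k=0,\dots,K.\tag{6}$$

Suppose the outcome regressions are correct. If $Q^*_{k+2}=Q_{k+2}$, then a zero intercept solves (6), and it is the only solution because the link is strictly increasing. Backward induction gives $Q_1^*=Q_1$.

Suppose instead that the treatment and dropout models are correct, so that $H_k^*=H_k$. The definition of $g_k$ and (6) give
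$$P(H_{k-1}Q^*_{k+1}\mid w)=P(H_kQ^*_{k+1}\mid w)=P(H_kQ^*_{k+2}\mid w).$$
Chaining these equalities gives $P(Q_1^*\mid w)=P(H_KY_{K+1}\mid w)$.

In both cases, (1) shows that $P(Q_1^*\mid w)=\mathrm E[Y^a\mid L_0\in w]$. Subtracting the two regimes proves the claim.

*Step 2: estimation error.* Let $D_w=\widehat\delta(w)-P_n(f_w\mid w)$. Apply Lemma 1 with $m=n$, use Step 1, and sum over the terminal nodes. With probability tending to one,
$$\|\widehat r_n-\bar r_n\|^2=\sum_wP(w)\{\widehat\delta(w)-\delta(w)\}^2\le2\sum_wP(w)D_w^2+128B^2\widehat M_n\varepsilon^2.\tag{7}$$
The last term is $o_P(1)$ by B.2. By B.3, there are constants $\Lambda,\rho>0$ such that $|D_w|\le\Lambda|\widehat\theta_w-\theta_w^*|$ whenever $|\widehat\theta_w-\theta_w^*|\le\rho$. Hence $D_{w_n(L_0)}=o_P(1)$. Since $|D_w|\le2B$, bounded convergence gives
$$\mathrm E\sum_wP(w)D_w^2=\mathrm E\,D^2_{w_n(L_0)}\to0.$$
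Thus $\|\widehat r_n-\bar r_n\|=o_P(1)$.

*Step 3: approximation error.* The function $\bar r_n$ is the orthogonal projection of $r$ onto the functions that are constant on each terminal node, and $\widehat r_n$ is such a function. Therefore
$$\|\widehat r_n-r\|^2=\|\bar r_n-r\|^2+\|\widehat r_n-\bar r_n\|^2.$$
With Step 2, this proves the first two assertions.

The last assertion follows by the standard approximation argument, as in Nobel (1996). Assume (3) and fix $\eta\in(0,1)$. Choose a uniformly continuous $u$ with $|u|\le B$ and $\|u-r\|\le\eta$. Choose $\gamma>0$ so that $u$ varies by at most $\eta$ on any set of diameter at most $\gamma$. Given $S$ with $P(S)\ge1-\eta$, define $v$ on each terminal node $w$ as the value of $u$ at a point of $w\cap S$, or as zero if there is no such point. Then
$$\|\bar r_n-r\|\le\|v-r\|\le2\eta+2B\Big[\eta+P\big(\{l:\operatorname{diam}(w_n(l)\cap S)>\gamma\}\big)\Big]^{1/2}.$$
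Taking the infimum over $S$ gives $\|\bar r_n-r\|\le2\eta+2B\sqrt\eta+o_P(1)$, and $\eta$ is arbitrary. ∎

**Remark 1.** The original Taylor step treats $\sum_wP_n(w)|D_w|$ as $o_P(1)$. That conclusion alone can replace the last two sentences of B.3. Indeed, Lemma 1 gives $P(w)\le2P_n(w)+2\varepsilon^2$, so in (7)
$$\sum_wP(w)D_w^2\le4B\sum_wP_n(w)|D_w|+8B^2\widehat M_n\varepsilon^2.$$
Theorem 1 therefore holds under any reading of B.3 that justifies discarding those Taylor terms.

## Appendix C: Analysis of the example

**Proof of Theorem 2:** Apply Lemma 1 to the functions $A_0$, $r$ and $r^2$ on each half of the sample. By the Borel–Cantelli lemma, its conclusions almost surely hold for all large $n$, and we work on that event. Constants below, including those implicit in $\asymp$, do not depend on $n$ or the node.

*Node estimates.* Let $w$ be a candidate with at least $n_{\min}$ tree building observations. Since $\varepsilon^2\asymp\log(n)/n$, the first bound of Lemma 1 gives $P(w)\ge cn^{-1/4}$. It also shows that each half has $n(w)\asymp nP(w)$ observations in $w$. By the second bound, the three node averages in each half differ from their population values by at most
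$$C\sqrt{\frac{\log n}{nP(w)}}=o(n^{-1/4}).\tag{8}$$

In particular, each half has a treated individual in $w$. Since $r(L_0)\ne0$ almost surely, it follows that $\widehat\beta=1$ and that all residuals and targeting intercepts vanish. Hence $\widehat\delta(w)$ is the node average of $r$. Its estimated variance is $s^2(w)/n(w)$, where $s^2(w)\le4$ is the empirical variance of $r$ in $w$. If $w$ leaves at least one of $V_1,V_2$ unrestricted, then $\mathrm{Var}\{r(L_0)\mid L_0\in w\}\ge1$, so $s^2(w)\ge1/2$ by (8).

*Splits.* Call a node a *slab* if it restricts only $U$. For any permissible split of a slab $w$, the preceding bounds give, on either half,
$$G\asymp n\min\{P(w_1),P(w_2)\}\,\{\widehat\delta(w_1)-\widehat\delta(w_2)\}^2.$$
For a split on $V_1$ or $V_2$ we have $\delta(w_1)=\delta(w_2)$, so (8) gives $G\le C\log n$. For a split on $U$ we have
$$|\delta(w_1)-\delta(w_2)|=P(w)/2\ge cn^{-1/4},$$
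which dominates the error in (8). In that case $G\ge cn^{3/4}n^{-1/2}=cn^{1/4}$.

A node with any permissible split has at least $2n_{\min}$ tree building observations. The values of $U$ are almost surely distinct, so every node of that size has a permissible split on $U$. By induction from the root, every split is on $U$ and every node is a slab. Each terminal node has between $n_{\min}$ and $2n_{\min}-1$ tree building observations.

*Final tree.* On the validation half, every internal node has $G\ge cn^{1/4}>\lambda$. The full tree is therefore selected, and $\widehat M_n\asymp n^{1/4}$. This verifies B.2.

The transformed outcome is linear in $\beta$ and the two intercepts, with bounded gradient. These parameters are estimated as exactly $(1,0,0)$ in every terminal node, and eventually in every fixed node of positive probability. This verifies B.3. Assumptions B.1, B.4 and B.5 hold by construction.

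Finally, $\widehat r_n$ is a function of $U$ alone, while $V_1V_2$ is independent of $U$ with mean zero and variance one. Hence
$$\|\widehat r_n-r\|^2=\|\widehat r_n-U\|^2+1\ge1.\qquad ∎$$
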